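# Partitioned robust routing without sharing: a planar proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a traffic demand polytope cut by a hyperplane whose direction is given and whose position is to be optimized. Each side has its own routing, both sides use one reservation vector, and different demands do not share capacity. Żotkiewicz and Ben-Ameur showed that this problem is polynomial when the polytope is the convex hull of a given list of traffic matrices. We give a short proof. Each demand depends on the polytope only through a polygon, and it follows that a list of $m\ge2$ matrices requires only $m-1$ linear programs. For rational data they give an exact optimum or detect infeasibility. The same argument gives a polynomial algorithm for the Hose model when the normal vector of the hyperplane has entries in $\{-1,0,1\}$.

## I. INTRODUCTION

An operator usually reserves capacity before the traffic is known, so one reservation has to serve many traffic matrices.

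In the Hose model [6], [7] these matrices are described by bounds on the traffic leaving and entering each node. Ben-Ameur and Kerivin [3] allowed a general polytope and showed how to compute one cheapest routing for all of it.

A less conservative approach, considered by Ben-Ameur [2], splits the polytope and routes each part separately. Its counterpart in general robust optimization is the finite adaptability of Bertsimas and Caramanis [5].

Żotkiewicz and Ben-Ameur [11] studied splitting by a hyperplane of given direction, with equal reservations on both sides. Their main theorem [11, Proposition 5.9] states that the version without sharing is polynomial when the polytope is the convex hull of given matrices. The proof passes through three lemmas and five corollaries. It decomposes sections of the polytope, interpolates between two routings, and deduces that the cost is convex while the hyperplane moves between consecutive extreme points. A one-dimensional search is then run on each such interval. A later journal article [4] treats further variants. We could consult only its abstract, so our comparisons refer to [11].

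We prove the theorem from one observation: the upper boundary of a convex polygon is a broken line that first rises and then falls. This makes the position of the hyperplane an ordinary variable of a linear program. The decomposition of sections, the interpolation of routings, the convexity of the cost and the search are all unnecessary. The optimum is obtained exactly, so no analysis of precision is needed either.

Two ideas are kept from [11]: each demand is replaced by its peak value, and the range of positions is cut at the given matrices. Planar projections are a classical tool of parametric linear programming, going back to Gass and Saaty [8]. Thresholds appear as variables of a linear program in the work of Kedad-Sidhoum, Medvedev and Meunier [9, Proposition 1.3], for an uncertainty set that is a segment. In our setting the dimension is unrestricted.

Section II states the problem, and Section III proves the theorem. The proof does not depend on the later sections, which contain an extension to the Hose model (Section IV), an example (Section V) and conclusions (Section VI).

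## II. NOTATION AND PROBLEM FORMULATIONS

The network is a directed graph $G=(V,A)$ in which arc $a$ has capacity $c_a\ge0$ and unit cost $w_a\ge0$. All data are rational. We use the following notation.

- $K$: the set of demands, that is, of ordered pairs $k=(i,j)$ of distinct nodes.
- $\mathcal P(k)$: the admissible acyclic paths from $i$ to $j$. Either they are listed in the input or all acyclic paths are admissible. We assume $\mathcal P(k)\neq\emptyset$, since otherwise no routing exists.
- $D\subset\mathbb R_+^K$: the nonempty polytope of traffic matrices.
- $\alpha\in\mathbb R^K$: the given normal vector. The range of $\alpha\cdot t$ over $D$ is $[\beta_{\min},\beta_{\max}]$.
- $L(\beta)=\{t\in D:\alpha\cdot t\le\beta\}$ and $R(\beta)=\{t\in D:\alpha\cdot t\ge\beta\}$: the two parts of $D$ for the threshold $\beta$.

### A. Formulation with proportions

A *routing* $x$ assigns proportions $x^k_p\ge0$ to the paths $p\in\mathcal P(k)$, with $\sum_p x^k_p=1$ for each $k$. (Sums above 1 are permitted in [11], but can be scaled down at no cost.) The problem called Identical-Reservation-Problem for No-Sharing-Problem in [11] asks for a threshold $\beta$, two routings $x,\bar x$, and nonnegative reservations $f^k_a,\bar f^k_a,f_a$.

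Minimize $\sum_{a\in A} w_af_a$ subject to, for all $k\in K$ and $a\in A$:

$$
\begin{aligned}
&t_k\sum_{p\ni a}x^k_p\le f^k_a\quad\forall t\in L(\beta),\qquad
t_k\sum_{p\ni a}\bar x^k_p\le \bar f^k_a\quad\forall t\in R(\beta),\\
&\sum_k f^k_a\le f_a,\qquad \sum_k\bar f^k_a\le f_a,\qquad f_a\le c_a .
\end{aligned}\tag{1}
$$

We may assume $\beta\in[\beta_{\min},\beta_{\max}]$. Outside this range one part is all of $D$, and its routing can serve both sides of any threshold with the same reservations.

### B. Formulation with volumes

Only the peak demands

$$
\ell_k(\beta)=\max_{t\in L(\beta)}t_k,\qquad r_k(\beta)=\max_{t\in R(\beta)}t_k
$$

matter in (1). The problem can therefore be written with path volumes $y,\bar y\ge0$.

Minimize $\sum_{a\in A} w_af_a$ subject to:

$$
\sum_p y^k_p=\ell_k(\beta),\qquad \sum_p\bar y^k_p=r_k(\beta)\qquad\forall k\in K,\tag{2a}
$$

$$
\sum_k\sum_{p\ni a}y^k_p\le f_a,\qquad \sum_k\sum_{p\ni a}\bar y^k_p\le f_a,\qquad f_a\le c_a\qquad\forall a\in A.\tag{2b}
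$$

To pass from (1) to (2), put $y^k_p=\ell_k(\beta)x^k_p$. To return, put $f^k_a=\sum_{p\ni a}y^k_p$ and $x^k_p=y^k_p/\ell_k(\beta)$, using any single path if $\ell_k(\beta)=0$. The overlined variables are treated in the same way. Neither step changes $\beta$ or $(f_a)$.

## III. POLYTOPES GIVEN BY A LIST OF MATRICES

We use two textbook facts.

- A rational linear program can be solved exactly, or found infeasible or unbounded, in polynomial time [10].
- A nonnegative arc flow of nonnegative value from $i$ to $j$ can be decomposed in polynomial time into flows on at most $|A|$ cycles and acyclic paths from $i$ to $j$ [1].

For a demand $k$, project $D$ onto the convex polygon

$$
Q_k=\{(\alpha\cdot t,\ t_k):t\in D\},
$$

which may be a segment or a point. Its upper boundary is the graph of a concave piecewise linear function $u_k$ on $[\beta_{\min},\beta_{\max}]$. Let $\gamma_k$ be the leftmost maximizer of $u_k$.

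**Lemma 3.1:** For $\beta\in[\beta_{\min},\beta_{\max}]$,

$$
\ell_k(\beta)=u_k(\min\{\beta,\gamma_k\}),\qquad r_k(\beta)=u_k(\max\{\beta,\gamma_k\}).\tag{3}
$$

In particular, $\ell_k$ and $r_k$ are affine on every interval on which $u_k$ is affine.

**Proof:** By definition, $\ell_k(\beta)$ and $r_k(\beta)$ are the maxima of $u_k$ on $[\beta_{\min},\beta]$ and on $[\beta,\beta_{\max}]$. Being concave, $u_k$ is nondecreasing before $\gamma_k$ and nonincreasing after it, which gives (3). An interval on which $u_k$ is affine cannot have the leftmost maximizer in its interior. On such an interval, one function in (3) equals $u_k$ and the other is constant. ∎

Now let $D=\operatorname{conv}\{t^1,\dots,t^m\}$, where $m\ge2$ (a single matrix is listed twice). Put $\beta_s=\alpha\cdot t^s$ and number the matrices so that $\beta_1\le\dots\le\beta_m$.

**Algorithm 1.** For $s=1,\dots,m-1$, solve (2) with $\beta$ as a variable restricted to $[\beta_s,\beta_{s+1}]$. Return the cheapest solution found, or report infeasibility if there is none.

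**Proposition 3.2:** If $D$ is the convex hull of a given list of traffic matrices, then Algorithm 1 solves Identical-Reservation-Problem for No-Sharing-Problem exactly and in polynomial time.

**Proof:** The polygon $Q_k$ is the convex hull of the $m$ points $(\beta_s,t^s_k)$, so its vertices are among them. Hence $u_k$ is affine on each $[\beta_s,\beta_{s+1}]$, and by Lemma 3.1 so are $\ell_k$ and $r_k$. Every problem in Algorithm 1 is thus a linear program. It has an optimum whenever it is feasible, since $0\le f_a\le c_a$. The intervals cover $[\beta_{\min},\beta_{\max}]$, so the algorithm is correct.

Each piece of $\ell_k$ or $r_k$ is a constant from the input or a line through two of the $m$ points. Its coefficients have polynomial size and are found by a planar convex hull computation. If the paths are listed, the programs therefore have polynomial size.

If all acyclic paths are admissible, replace $y^k$ and $\bar y^k$ by nonnegative arc flows, and replace (2a) by the conservation equations for flows of values $\ell_k(\beta)$ and $r_k(\beta)$. These linear programs have polynomial size and the same optima. Indeed, path volumes add up to arc flows, and decomposing arc flows and discarding the cycles gives path volumes without increasing any load in (2b). ∎

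## IV. HOSE MODEL

The list of matrices was needed only to compute the functions $u_k$. This can also be done for some polytopes with exponentially many extreme points. Consider the Hose polytope

$$
D=\Big\{t\ge0:\ \sum_j t_{ij}\le b_i^{\rm out},\ \ \sum_j t_{ji}\le b_i^{\rm in}\quad\forall i\in V\Big\},\tag{4}
$$

with given nonnegative bounds. The next result covers two directions recommended in [11] as easy to implement: the traffic of one pair of nodes, and the total traffic sent by one node.

**Proposition 4.1:** If $D$ is given by (4) and $\alpha\in\{-1,0,1\}^K$, then problem (1) can be solved exactly in polynomial time.

**Proof:** Let $N=|K|$. The constraint matrix of (4) consists of the incidence matrix of a bipartite graph and signed unit rows, so it is totally unimodular [10]. An edge of $D$ is parallel to the kernel of $N-1$ independent rows. By Cramer's rule this kernel is spanned by a vector $g\in\{-1,0,1\}^K$.

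A side of $Q_k$ is the image of a face of $D$. The graph of that face is connected, so one of its edges is not mapped to a point. The side is therefore parallel to a nonzero vector $(\alpha\cdot g,\ g_k)$ with $g$ as above. Thus all slopes of $u_k$ lie in $S=\{0,\pm1,\pm\frac12,\dots,\pm\frac1N\}$, and

$$
u_k(\beta)=\min_{\sigma\in S}\Big(\sigma\beta+\max_{t\in D}\,(t_k-\sigma\,\alpha\cdot t)\Big),
$$

because each of these lines supports $Q_k$ from above and each piece of $u_k$ lies on one of them.

Hence $u_k$ is computed by $2N+1$ linear programs and has at most $2N$ breakpoints. Two more programs give $\beta_{\min}$ and $\beta_{\max}$. The breakpoints of all the $u_k$ cut $[\beta_{\min},\beta_{\max}]$ into at most $2N^2+1$ intervals. By Lemma 3.1, problem (2) is a linear program on each of them, and we conclude as in Proposition 3.2. ∎

## V. NUMERICAL EXAMPLE

Take the directed cycle $1\to2\to3\to1$ with all capacities equal to 3. Arc $(2,3)$ has cost 1, and the other arcs are free. Let $(t_{13},t_{23})$ range over the segment from $(0,1)$ to $(2,0)$, let the other demands be zero, and let $\alpha\cdot t=t_{13}$. For $0\le\beta\le2$, formula (3) gives

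$$
\ell_{13}=\beta,\qquad \ell_{23}=1,\qquad r_{13}=2,\qquad r_{23}=1-\beta/2 .
$$

Both demands cross arc $(2,3)$. Algorithm 1 thus minimizes its reservation $f$ subject to $f\ge\beta+1$, $f\ge3-\beta/2$ and $f\le3$. The optimum is $f=7/3$ at $\beta=4/3$, whereas a hyperplane through either given matrix costs 3. So it is not enough to test the thresholds $\beta_s$.

If the capacity of arc $(2,3)$ is lowered to $7/3$, then $4/3$ is the only feasible threshold. A search that compares costs at other thresholds sees only infinite values, while the linear program needs no special treatment.

## VI. CONCLUSIONS

Without sharing, the traffic demand polytope enters the partitioning problem through one concave broken line per demand. Between consecutive corners of these lines the whole problem, including the threshold, is linear. This proves the theorem of [11] with an exact algorithm, and it also covers Hose polytopes with $\alpha\in\{-1,0,1\}^K$. The argument does not cover shared capacity, where the worst matrix for an arc depends on the routing.
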